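# Screened Minibatch Proximal Optimization: The Optimal Number of Passes at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many component gradients are needed to minimize an average of $n$ Lipschitz convex losses on the unit ball of $\mathbb R^d$ when $n\ge d^{C}$, for an absolute constant $C$. For every sufficiently small accuracy $\epsilon$, the answer is
$$\widetilde\Theta\Big(\min\Big\{\epsilon^{-2},\ \ n+(nd/\epsilon^2)^{1/3},\ \ n\sqrt d\Big\}\Big).$$
In the middle regime, $T$ passes give error $\widetilde\Theta(\sqrt d/(nT^{3/2}))$. In particular, accuracy $1/n$ takes $\widetilde\Theta(d^{1/3})$ passes, whereas cutting-plane methods take $\widetilde O(d)$. The algorithm uses a fixed minibatch to define a region on which most losses are nearly affine. It then runs an accelerated proximal method damped by the entropic barrier of that region. The lower bound holds for all randomized algorithms, even with proximal oracles, whenever $n\ge d$. We also obtain tight bounds for $\ell_2$-regularized problems with Lipschitz or smooth losses.

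**Table 1.** Incremental first-order oracle (IFO) complexity of problem (1) for $n\ge d^C$, ignoring logarithms.

| | IFO complexity | Passes at $\epsilon=1/n$ |
|---|---|---|
| SGD | $\epsilon^{-2}$ | $n$ |
| Smoothing and accelerated SVRG (proximal oracle) | $n+\sqrt n/\epsilon$ | $\sqrt n$ |
| Cutting planes | $nd$ | $d$ |
| Classical lower bound | $\epsilon^{-2}\wedge n$ | $1$ |
| **This paper, upper and lower bound** | $\epsilon^{-2}\wedge\big(n+(nd/\epsilon^2)^{1/3}\big)\wedge n\sqrt d$ | $d^{1/3}$ |

## 1 Introduction

We study the empirical risk minimization problem
$$\min_{x\in\mathbb B}\ \frac1nF(x),\qquad F=\sum_{i=1}^nf_i,\tag{1}$$
where $\mathbb B$ is the unit ball of $\mathbb R^d$ and each $f_i$ is convex and 1-Lipschitz. The goal is an $\epsilon$-minimizer of $F/n$. A *pass* means $n$ component evaluations.

**Motivation.** Zhou and Yuan (2020) ask how few passes suffice when data are abundant. Their HSDMPG method builds a proximal model from a fixed minibatch, so that ill-conditioning is handled on the minibatch and the full data supply only corrections. Its guarantees require smooth linear-prediction losses and depend polynomially on the condition number.

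This leaves a basic question: how much can any algorithm gain from having many more samples than parameters? The tight bounds of Woodworth and Srebro (2016) do not answer it, because their instances have $d=\Omega(n)$. At $\epsilon=1/n$ and $n\gg d$, the published bounds that we know leave every possibility between one pass and $d$ passes.

**Overview of our contribution.** We answer the question for $n\ge d^C$.

- Our main algorithm, the screened minibatch proximal method (SMP), takes $\widetilde O\big(1+d^{1/3}(n\epsilon)^{-2/3}\big)$ passes. It needs neither smoothness nor linear structure.
- A path-following variant takes $\widetilde O(\sqrt d)$ passes at any accuracy. It is the faster method once $\epsilon<1/(nd^{1/4})$.
- One family of instances shows that the best of these two methods and SGD is optimal.

The exponent $C$ is large and is not optimized. We do not determine the complexity for $n<d^C$. The hard instances are general convex losses, so the lower bound makes no claim about the subclass of linear predictors.

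## 2 Related Work

**Stochastic gradient algorithms.** SVRG (Johnson and Zhang, 2013) subtracts a tangent from each loss before sampling. Catalyst (Lin et al., 2015) and Katyusha (Allen-Zhu, 2017) attain $\widetilde O(n+\sqrt{n\kappa})$ for smooth losses with condition number $\kappa$. From Zhou and Yuan we take the Bregman divergence of a fixed minibatch, which we use to define a domain.

Our outer loop is an inexact accelerated proximal method (Güler, 1992; Monteiro and Svaiter, 2013). Its barrier term is a discrete form of Hessian-driven damping (Alvarez et al., 2002). The inner loop combines dual ascent with exponential weights.

**Cutting planes and barriers.** Applying a cutting-plane method to $F$ costs $\widetilde O(nd)$ calls (Nemirovski and Yudin, 1983; Vaidya, 1996). Dong et al. (2022) improve this when each loss depends on few coordinates. Sampling constraints and then collecting the few exceptions is due to Clarkson (1995). The entropic barrier was analyzed by Bubeck and Eldan (2015) and Chewi (2021), and related to annealing by Abernethy and Hazan (2016).

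**Lower bounds.** We combine the parallel chains of Woodworth and Srebro (2016), the placement of links in random components by Carmon et al. (2021), and the wall of Bubeck et al. (2019). The last paper also obtains an upper bound with exponents $1/3$ and $2/3$, for the different problem of minimizing one function in few parallel rounds.

**Generalization and optimization.** Bottou and Bousquet (2008) argue for matching optimization error to statistical error. By our results, polylogarithmically many passes suffice down to accuracy about $\sqrt d/n$, and no further. This covers the usual rates $1/\sqrt n$ and $d/n$. It excludes $1/n$, the weight of one sample and the scale of likelihood-ratio comparisons.

## 3 The Screened Minibatch Proximal Method

We first give the accelerated method and then its high-accuracy variant.

**Definition 1.** An IFO call at $(i,x)$ returns $f_i(x)$ and a subgradient of norm at most one. Equivalently, it returns an affine tangent $T_xf_i\le f_i$. Let $Q(n,d,\epsilon)$ be the least number of calls with which a randomized algorithm solves every instance of (1) with probability at least $2/3$.

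Fix a minimizer $x^*$, and put $F^*=F(x^*)$ and $E=n\epsilon$. Set
$$L=\lceil C_0\log(2nd/\epsilon)\rceil,\qquad \Lambda=dL,\qquad N=L^3,\qquad R=250d^3,\qquad \xi=10^{-4}.$$
We write poly for $\Lambda^{O(1)}$, with absolute exponents. The constant $C_0$ is taken large compared with these exponents. Tildes hide powers of $L$.

**Definition 2.** An *anchor at level $\gamma$* is a point $b$ and a centered ellipsoid $\mathcal E$ such that $b+\mathcal E\subseteq\mathbb B$, $F\le F^*+\gamma$ on $b+\mathcal E$, and $x^*\in X:=\mathbb B\cap(b+R\mathcal E)$.

For example, $(0,\mathbb B)$ is an anchor at level $2n$. Given an anchor, let $\ell_i^0=T_bf_i$ and $r_i^0=f_i-\ell_i^0\ge0$. Draw a minibatch $S$ containing each index independently with probability $p=1/\mathrm{poly}$, and define
$$K=\Big\{u\in X:\ \frac1p\sum_{i\in S}r_i^0(u)\le\Gamma\Big\},\qquad \Gamma=\Lambda^2(R+4d)\gamma.\tag{2}$$

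Let $\pi_\theta$ be the law on $K$ with density proportional to $e^{\langle\theta,y\rangle}$. The *entropic barrier* $\phi$ is the conjugate of $\phi^*(\theta)=\log\mathbb E_{\pi_0}e^{\langle\theta,Y\rangle}$. The law $\pi^u:=\pi_{\nabla\phi(u)}$ has mean $u$ and covariance $\Sigma_u=\nabla^2\phi(u)^{-1}$. Write $\|h\|_u=(h^\top\Sigma_u^{-1}h)^{1/2}$, with dual norm $\|\cdot\|_u^*$, and
$$\Delta(u,\theta)=\phi(u)+\phi^*(\theta)-\langle\theta,u\rangle=\mathrm{KL}(\pi^u\|\pi_\theta).$$

To *screen at $c$*, draw $L$ independent points of $K$, each within total variation $0.01$ of $\pi^c$, and make a pass at each. Let $w_i^0$ be the largest value of $r_i^0$ observed. Let $H^0=\{i:w_i^0>p\Gamma\}$. The losses in $H^0$ will be kept exactly.

### 3.1 The SMP method for moderate accuracy

#### 3.1.1 Algorithm

Assume $E\ge1/d$. Lemma 2 supplies an anchor at a level $\gamma=\mathrm{poly}$, with $\gamma\ge\Lambda^2$. If $E\ge\gamma$, return $b$. Otherwise work on
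$$\Theta=b+(1-\zeta)(K-b),\qquad \zeta=E/(2\gamma).$$
Each iteration starts at a point $c\in\Theta$ and approximately minimizes
$$P(u)=\eta F(u)+\Delta(u,\theta)+\tfrac\lambda2\|u-y\|^2.\tag{3}$$

**Definition 3.** A *certificate* for $P$ is a triple $(V,\theta',v)$ such that
$$P(u)\ge V+\Delta(u,\theta')+\tfrac\lambda2\|u-v\|^2\quad\text{for all }u\in\Theta.\tag{4}$$
Its *dissipation* is $D=P(c)-V-\frac\lambda2\|c-v\|^2\ge0$.

> **Algorithm 1 (SMP).** Form $K$. Set $x_0=b$, $\theta_0=z_0=0$ and $A_0=1/\gamma$. For $t=1,2,\dots$:
>
> **(S1)** Set $\eta_t=\min\{A_{t-1},(dA_{t-1}/(2N))^{1/3}\}$, $A_t=A_{t-1}+\eta_t$ and $\tau_t=\eta_t/A_t$. Form (3) with $\eta=\eta_t$, $\lambda=d/\tau_t$, $\theta=\theta_{t-1}$, $c=x_{t-1}$ and $y=(1-\tau_t)c+\tau_tz_{t-1}$.
>
> **(S2)** Run Algorithm 2 to obtain $x_t$ and a certificate $(V_t,\theta_t,v_t)$. Set $z_t=c+(v_t-c)/\tau_t$.
>
> **Output** $x_t$ once $A_t\ge10\Lambda/E$.

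The outer loop tolerates an error of $D/4$ in each subproblem. This pays for the losses that screening missed. Such a loss has little curvature near $c$, so using one of its steep tangents creates dissipation.

The inner solver imposes steep tangents on a distribution instead of a point. Let $\bar\pi$ be the law of the average of $N$ independent uniform points of $K$. For convex $U\ge0$, define
$$\psi_U(u)=\min\big\{\tfrac1N\mathrm{KL}(\nu\|\bar\pi)+\mathbb E_\nu U:\ \nu\text{ has mean }u\big\}.\tag{5}$$
Then $\psi_U\ge\psi_0=\phi$. The minimizing law is a linear exponential tilt of $e^{-NU}\bar\pi$, and hence is log-concave.

Below, $\delta$ and $\omega$ are $1/\mathrm{poly}$. Dual vectors $\theta,\theta'$ range over $\Omega=\{\theta:\max_{h\in\mathcal E}\langle\theta,h\rangle\le d^{3/2}/\zeta\}$.

> **Algorithm 2 (inner solver).** Screen at $c$. Set $H=H^0$ and $\ell_i=\ell_i^0$. Make $c$ a candidate. Repeat for $O(\log\Lambda)$ rounds:
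>
> **(R1)** For $i\notin H$, let $r_i=f_i-\ell_i$ and $w_i=2w_i^0+2r_i(c)$. Move every $i$ with $\eta w_i>\omega$ into $H$. Put $r_i=w_i=0$ for $i\in H$. Set $r=\sum_ir_i$, $G=P-\eta r-\phi$ and $U=Z=0$.
>
> **(R2)** Draw $Ln$ independent uniform indices and process them in batches. A batch begins by computing an $\omega^2$-minimizer $x$ of $\psi_U+Z+G$ on $\Theta$. Index $i$ contributes the affine *term* $\frac{\eta}{2L}(T_xf_i-\ell_i)$, or zero if $i\in H$. The term's *loss* is its value at $x$, and its *width* is $\eta w_i/(2L)$. The batch ends when its total loss reaches $1/N$, its total width reaches $\omega$, or the draws run out. Then:
> - If the last term has loss at least $1/N$, call it $a$ and add $a_+=\max(a,0)$ to $Z$. The batch is *large*.
> - Otherwise let $a$ be the sum of the terms. If $a(c)\ge-2\omega$, add $a_+$ to $Z$. The batch is *flat*.
> - In the remaining case, add $a_+$ to $U$. The batch is *steep*.
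>
> **(R3)** Pick $L$ of the draws at random, and make the points $x$ used for them candidates.
>
> **(R4)** Let $a_1,\dots,a_B$ be the functions from (R2). For $m\in[0,1]^B$, $\theta'\in\Omega$ and $v\in\mathbb B$, put
> $$\Psi_m=P-\eta r+\sum_jm_ja_j,\qquad \sigma=\sum_{j\text{ steep}}m_j|a_j(c)|,$$
> $$V=\min_{u\in\Theta}\big[\Psi_m(u)-\Delta(u,\theta')-\tfrac\lambda2\|u-v\|^2\big].$$
> Maximize the concave function $V+\xi\sigma$ of $(m,\theta',v)$ to within $\delta$, and record $(V,\theta',v)$. For every term of every $a_j$, add $m_j/\eta$ times that term to its $\ell_i$.
>
> **Output** the candidate $x$ and recorded triple that minimize $P(x)-V-D/4$, to within $\delta$.

Evaluating $G$ or $\Psi_m$ involves only the losses in $H$ and integrals over $K$.

#### 3.1.2 Convergence and complexity analysis

**Theorem 1 (inner solver).** Assume the conclusion of Lemma 1(a). Suppose $\theta\in\Omega$, $\eta^2/\lambda\le1/(2N)$, and $\eta$, $\lambda$ and $P(c)-\eta F^*$ are at most poly. For suitable $\omega$, with probability $1-e^{-\Omega(L)}$, Algorithm 2 returns $x\in\Theta$ and a certificate with
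$$P(x)-V\le D/4+O(\delta).$$
It uses $O(L^2)$ passes and poly *small calls*. A small call is a separation query to $K$ or an evaluation of all the retained losses. The bound on their number does not depend on $p$.

The proof is in Appendix B.1. Its main geometric step is that dissipation $D$ allows the barrier covariance to expand substantially in only $O(D)$ directions. Those directions can be confined again at entropy cost $\widetilde O(D)$.

**Theorem 2 (complexity of SMP).** If $n\epsilon\ge1/d$, then with probability at least $0.9$ Algorithm 1 solves (1) using
$$\widetilde O\big(n+(nd/\epsilon^2)^{1/3}+d^C\big)$$
IFO calls.

See Appendix B.2 for the proof.

### 3.2 Algorithm for high accuracy

With steps of constant length in the barrier norm, screening sees every loss that matters for the next step. The Euclidean term and the inner rounds can then be dropped.

> **Algorithm 3.** Start from the anchor $(0,\mathbb B)$. While $\gamma>E$:
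>
> **(S1)** Form $K$. Follow the path $x_\beta=\arg\min(\beta F+\phi)$ from $\beta=10^{-6}/n$ to $8d/\gamma$, multiplying $\beta$ by $1+1/(100\sqrt d)$ and capping the last step. At each step, screen at the current point and replace $F$ by the sparse model $\widetilde F$ of Appendix C.
>
> **(S2)** Round a sublevel set of the final model to obtain an anchor at level $\gamma/2$.
>
> **Output** $b$.

**Theorem 3.** For every $\epsilon\in(0,1)$, Algorithm 3 solves (1) with probability at least $0.9$ using $\widetilde O(n\sqrt d+d^C)$ IFO calls.

## 4 Lower Bounds and Optimality

**Theorem 4.** There is an absolute constant $c_0>0$ such that, for $n\ge d$ and $\epsilon\le c_0$,
$$Q(n,d,\epsilon)\ge c_0\min\Big\{\epsilon^{-2},\ n+(n\bar d/\epsilon^2)^{1/3},\ n+n\sqrt{\bar d}\Big\},\qquad \bar d=\frac d{\log(2nd)}.$$
This remains true if queries may be made anywhere in $\mathbb R^d$ and also return proximal points of $f_i$.

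Theorems 2–4 and the standard SGD bound give the full characterization.

**Corollary 1.** For $n\ge d^C$ and $\epsilon\le c_0$,
$$Q(n,d,\epsilon)=\widetilde\Theta\big(\min\{\epsilon^{-2},\ n+(nd/\epsilon^2)^{1/3},\ n\sqrt d\}\big).$$

The same tools apply to the regularized objective $F/n+\frac\mu2\|x\|^2$ on $\mathbb R^d$. Here tildes also hide logarithms of $\mu$.

**Corollary 2.** Let $n\ge d^C$.

(a) For 1-Lipschitz convex losses and sufficiently small $\mu\epsilon$, the complexity is
$$\widetilde\Theta\Big(\min\Big\{\frac1{\mu\epsilon},\ n+\Big(\frac{nd}{\mu\epsilon}\Big)^{1/3},\ n\sqrt d\Big\}\Big).$$

(b) For 1-smooth convex losses and $\kappa=1/\mu\ge2$, the complexity of reducing the gap at the origin by a factor $\epsilon\le1/\kappa$ is $\widetilde\Theta\big(n+\min\{\sqrt{n\kappa},\,n\sqrt d\}\big)$.

Thus Katyusha is optimal for $\kappa\lesssim nd$ and suboptimal well beyond that point. The proofs are in Appendix D.

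## 5 Conclusions

When the sample size is a sufficiently large polynomial in the dimension, the optimal error after $T$ passes is about $\sqrt d/(nT^{3/2})$ for $1\ll T\ll\sqrt d$. After about $\sqrt d$ passes, further accuracy costs only logarithmic factors. The main open problem is to lower the threshold $d^C$. Our subroutines integrate log-concave functions, so the algorithms establish the complexity but are not proposed as practical solvers.

---

# Appendix

Appendix A states the cited facts and four lemmas. Appendices B–D prove the main results, and Appendix E proves the lemmas. All algorithms stop if they exceed their stated budget.

## A Some Auxiliary Lemmas

**Fact 1** (Lovász and Vempala, 2007). A log-concave real random variable $Y$ with mean 0 and variance 1 satisfies $1/e-t\le\Pr(Y\ge t)\le e^{1-t}$ for $t\ge0$.

**Fact 2** (slicing theorem: Klartag and Lehec, 2025, with Ball, 1988). For a log-concave density $f$ on $\mathbb R^k$, the number $(\sup f)^{1/k}(\det\mathrm{Cov}f)^{1/(2k)}$ lies between two positive absolute constants.

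**Fact 3** (Chewi, 2021; Nesterov, 2004, Chapter 4). The function $\phi$ is a $d$-self-concordant barrier. For $u\in\operatorname{int}K$ and $h=\|u'-u\|_u$:

1. $\|\nabla\phi(u)\|_u^*\le\sqrt d$. If $u'\in K$, then $\langle\nabla\phi(u),u'-u\rangle\le d$. If this inner product is also nonnegative, then $h\le3d$.
2. If $u'\in\operatorname{int}K$, then $\Delta(u',\nabla\phi(u))\ge h-\log(1+h)$ and $\langle\nabla\phi(u')-\nabla\phi(u),u'-u\rangle\ge h^2/(1+h)$.
3. If $h<1$, then $u'\in\operatorname{int}K$ and the two local norms agree within a factor $1/(1-h)$.

**Fact 4** (oracle algorithms). Let $\mathcal C\subset\mathbb R^k$ be a convex body with a separation oracle and with ratio of outer to inner radius at most $\mathcal R$. Let $h$ be convex on $\mathcal C$, with oscillation at most $\mathcal R$. Each of the following takes polynomially many calls in $k$, $\log(\mathcal R/\delta)$ and $L$, and fails with probability at most $e^{-L}$.

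1. Finding a $\delta$-minimizer from values and subgradients, or an ellipsoid with $b'+\mathcal E'\subseteq\mathcal C\subseteq b'+2k^2\mathcal E'$ (Grötschel et al., 1988).
2. Finding a $\delta$-minimizer from values with error $\delta/k^{O(1)}$ (Nemirovski and Yudin, 1983, Chapter 9; Belloni et al., 2015).
3. Sampling from the density proportional to $e^{-h}$, within total variation $\delta$. With an extra factor $\delta^{-O(1)}$, one can also estimate $\log\int_{\mathcal C}e^{-h}$ to within $\delta$ (Lovász and Vempala, 2006).

**Lemma 1 (screening).** Let $\gamma\ge E$.

(a) With probability $1-O(\Lambda^{-2})$, the set $K$ contains $x^*$ and $b+\mathcal E/\sqrt d$, we have $|S|\le2pn+L$, and $\sum_i\min(r_i^0(u),p\Gamma)\le\Lambda^2\Gamma$ for all $u\in K$.

(b) Given (a), screening at $c$ gives $|H^0|\le L\Lambda^2/p$ and $\sum_{i\notin H^0}w_i^0\le L\Lambda^2\Gamma$. With probability $1-e^{-\Omega(L)}$, every $i$ satisfies $r_i^0\le w_i^0$ on $\mathcal D_c=\{u:\|u-c\|_c\le0.1\}$.

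**Lemma 2 (initial anchor).** For some $\gamma=\mathrm{poly}$ with $\gamma\ge\Lambda^2$, an anchor at level $\gamma$ can be found with probability $1-e^{-\Omega(L)}$ using $O(nL)+\mathrm{poly}$ calls.

**Lemma 3 (expansion costs entropy).** There is an absolute constant $C_1\ge1$ with the following property. Let $\nu,\nu'$ be log-concave densities. Suppose $\mathrm{Var}_{\nu'}\langle g,Y\rangle\ge s\,\mathrm{Var}_\nu\langle g,Y\rangle$ for all $g$ in a $k$-dimensional subspace. Then both $\mathrm{KL}(\nu\|\nu')$ and $\mathrm{KL}(\nu'\|\nu)$ are at least $\frac k2\log(s/C_1)$.

**Lemma 4 (confinement).** Let $\nu_0$ be a compactly supported log-concave density with mean $u$. Suppose its covariance has at most $k$ eigenvalues above $s_0\ge1$, and none above $s_1\ge1$. Then some log-concave $\nu$ has mean $u$,
$$\mathrm{Cov}\,\nu\preceq eC_1s_0I,\qquad\text{and}\qquad\mathrm{KL}(\nu\|\nu_0)\le\tfrac k4\log^2s_1.$$

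## B Proofs for the Results in Section 3.1

By Lemma 1(a), every $u\in\Theta$ satisfies $u+\zeta\mathcal E/\sqrt d\subseteq K\subseteq b+R\mathcal E$. Fact 3(1) gives $\nabla\phi(u)\in\Omega$. It also gives $\|h\|_u\le3d$ whenever $u\pm h\in K$. Consequently,
$$\operatorname{diam}_{\|\cdot\|_u}K\le\varrho:=6d^{3/2}R/\zeta=\mathrm{poly},\qquad 0\le\phi(u)\le\Lambda.\tag{6}$$
For the last bound, $\phi(u)$ is the least value of $\mathrm{KL}(\nu\|\pi_0)$ over laws with mean $u$. Take $\nu$ uniform on $u+\zeta\mathcal E/\sqrt d$.

### B.1 Proof of Theorem 1

Steps 1–5 analyze one round, Step 6 iterates it, and Step 7 counts calls.

Let $V_0=\min_\Theta(\phi+G)$. Let $\mathcal V=\min_\Theta(\psi_U+Z+G)$, which starts at $V_0$ and increases during (R2). We assume $P(c)-V_0\le\mathrm{poly}$ and verify this in Step 6.

**Step 1. Validity of the model.** With probability $1-e^{-\Omega(L)}$, no index is drawn more than $2L$ times. A term is pointwise at most $\eta r_i/(2L)$, and $r_i\ge0$. Therefore
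$$\sum_jm_ja_j\le\eta r\quad\text{for all }m\in[0,1]^B.\tag{7}$$
Thus $\Psi_m\le P$, and the recorded triple is a certificate. Each $\ell_i$ remains a convex combination of tangents. In particular, $0\le r_i\le4$ on $\mathbb B$ and $\sum_j|a_j(c)|\le2\eta n$. The next round's $V_0$ is at least $\min_\Theta\Psi_m\ge V$.

For $i\notin H$ and $c\pm h\in\mathcal D_c$,
$$r_i(c+h)+r_i(c-h)=r_i^0(c+h)+r_i^0(c-h)+2(\ell_i^0-\ell_i)(c)\le w_i.$$
Hence $r_i\le w_i$ on $\mathcal D_c$. Since $\eta r(c)\le P(c)-V_0$, Lemma 1(b) gives $\eta\sum_iw_i\le\mathrm{poly}$.

A batch has total width at most $2\omega$, so $a(c)+0.1\|\nabla a\|_c^*\le2\omega$. It follows that
$$\|\nabla a\|_c^*\le40\omega\ \text{ for flat batches},\qquad \|\nabla a\|_c^*\le20|a(c)|\ \text{ for steep batches}.\tag{8}$$

**Step 2. The cost of imposing steep tangents on a distribution.** Put $s_0=2e^2C_1$. For $u\in\Theta$, let $k(u)$ count the eigenvalues of $\Sigma_c^{-1}\Sigma_u$ above $s_0$. Define
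$$U^\xi=\sum_{j\text{ steep}}\big(a_j+\xi|a_j(c)|\big)_+.$$
We claim that
$$\psi_U(u)\le\phi(u)+U^\xi(u)+\xi k(u)+\delta.\tag{9}$$

Let $\nu_0$ be the law of the average of $N$ independent samples from $\pi^u$. Its covariance is $\Sigma_u/N\preceq\varrho^2\Sigma_c/N$. Apply Lemma 4 in coordinates where $\Sigma_c/N=I$. The resulting $\nu$ has mean $u$ and covariance at most $O(1/N)\Sigma_c$. Since $\nu_0$ is a linear tilt of $\bar\pi$ with mean $u$,
$$\tfrac1N\mathrm{KL}(\nu\|\bar\pi)=\phi(u)+\tfrac1N\mathrm{KL}(\nu\|\nu_0)\le\phi(u)+k(u)L^2/N\le\phi(u)+\xi k(u).$$
By (8), a steep $a_j$ has standard deviation $O(|a_j(c)|/\sqrt N)$ under $\nu$. Integrating the tail bound of Fact 1 gives
$$\mathbb E_\nu(a_j)_+\le\big(a_j(u)+\xi|a_j(c)|\big)_++|a_j(c)|e^{-\Omega(\sqrt N)}.$$
The last terms sum to at most $\delta$, which proves (9).

Taking $u=c$, where $U^\xi(c)=k(c)=0$, and using (7), we obtain $\mathcal V\le P(c)+\delta$ throughout the round.

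**Step 3. Each batch raises $\mathcal V$ by a constant fraction of its loss.** Let $u^\circ$ be the exact minimizer at the start of a batch, and let $\nu^\circ$ attain (5) at $u^\circ$. The function $Z+G$ is $\lambda$-strongly convex. The optimality condition at $u^\circ$ therefore gives, for every $\nu$ with mean $u\in\Theta$,
$$\tfrac1N\mathrm{KL}(\nu\|\bar\pi)+\mathbb E_\nu U+(Z+G)(u)\ \ge\ \mathcal V+\tfrac1N\mathrm{KL}(\nu\|\nu^\circ)+\tfrac\lambda2\|u-u^\circ\|^2.\tag{10}$$
Let $\nu_x$ attain (5) at the query point $x$. Then $\mathrm{KL}(\nu_x\|\nu^\circ)\le N\omega^2$ and $\frac\lambda2\|x-u^\circ\|^2\le\omega^2$. We use (10) to bound the increase of $\mathcal V$ in each case.

*Large batch.* Here $\|\nabla a\|\le\eta$. The increase is at least
$$a(u^\circ)-\frac{\eta^2}{2\lambda}\ge a(x)-\frac{\eta^2}\lambda-\omega^2\ge\frac{a(x)}2-\omega^2.$$
The batch's loss is at most $2a(x)$.

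*Flat batch.* By (6) and (8), the oscillation of $a$ on $K$ is at most $o=40\varrho\omega$. Pinsker's inequality gives
$$|\mathbb E_\nu a-\mathbb E_{\nu^\circ}a|\le\tfrac1N\mathrm{KL}(\nu\|\nu^\circ)+No^2/8.$$
Apply this to both $\nu$ and $\nu_x$. The increase is at least $a(x)-No^2/4-\omega^2$.

*Steep batch.* Here $0\le a(x)\le2/N$. Fact 1 for $\nu_x$ and Pinsker's inequality give $\nu^\circ(a\ge a(x))\ge1/4$. By the Gibbs variational principle, the increase is at least
$$-\tfrac1N\log\mathbb E_{\nu^\circ}e^{-Na_+}\ge\frac{1-e^{-Na(x)}}{4N}\ge\frac{a(x)}{10}.$$

So after $B$ batches with total loss $\mathsf{Loss}$,
$$\mathsf{Loss}\le10(\mathcal V-V_0)+O(BN\varrho^2\omega^2).$$
The rule for ending batches gives $B\le1+\eta\sum_iw_i/\omega+N\,\mathsf{Loss}$. Step 2 gives $\mathcal V-V_0\le\mathrm{poly}$. For sufficiently small $\omega=1/\mathrm{poly}$, these inequalities imply $B\le\mathrm{poly}/\omega$, with a numerator independent of $\omega$. Decreasing $\omega$ further yields
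$$\mathsf{Loss}\le10(\mathcal V-V_0)+\delta.\tag{11}$$

**Step 4. A good candidate.** From now on, $\mathcal V$ denotes its final value. Let $i_s$ and $x_s$ be the index and query point of draw $s$.

Fix $g=2^j\delta\le4\eta n$ with $j\ge0$, and put $Y_s=\min(1,\eta r_{i_s}(x_s)/g)$. Its conditional mean $\bar Y_s$ is at least $1/n$ whenever $\eta r(x_s)\ge g$. The process $\exp\sum_s(\bar Y_s/2-Y_s)$ is a supermartingale. Hence, except with probability $e^{-L/8}$,
$$\sum_sY_s\ge\tfrac12\sum_s\bar Y_s-L/8.$$
If at least half the draws have $\eta r(x_s)\ge g$, this gives $\mathsf{Loss}\ge g/16$.

A union bound over $j$ shows that at least half the draws have $\eta r(x_s)\le32\,\mathsf{Loss}+\delta$. Step (R3) picks one of them except with probability $2^{-L}$. Also $(\phi+G)(x_s)\le\mathcal V+\omega^2$. By (11), some candidate $x$ satisfies
$$P(x)-V_0\le321(\mathcal V-V_0)+O(\delta).\tag{12}$$

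**Step 5. A good certificate.** Let $\tilde u$ minimize $\phi+G+Z+U^\xi$ on $\Theta$, with value $\widetilde V$. Evaluating the minimum in (R4) at $\tilde u$ gives
$$V+\xi\sigma\le\widetilde V-\Delta(\tilde u,\theta').$$
The value $\widetilde V$ is attained by taking $\theta'=\nabla\phi(\tilde u)$, $v=\tilde u$, and $m$ equal to the multipliers of the positive parts in the optimality condition for $\tilde u$. Thus the recorded solution has $V+\xi\sigma\ge\widetilde V-\delta$ and $\Delta(\tilde u,\theta')\le\delta$.

By Fact 3(2–3), $\Sigma_{\tilde u}\preceq2\,\mathrm{Cov}\,\pi_{\theta'}$. Lemma 3, applied to $\pi^c$ and $\pi_{\theta'}$, now gives $k(\tilde u)\le\Delta(c,\theta')$.

Next evaluate the minimum in (R4) at $c$, and apply (7) to the batches that are not steep:
$$D\ge\eta r(c)-\sum_jm_ja_j(c)+\Delta(c,\theta')\ge\sigma+\Delta(c,\theta').$$
Combining these bounds with (9) at $\tilde u$ yields
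$$\mathcal V\le\widetilde V+\xi k(\tilde u)+\delta\le V+\xi D+2\delta.\tag{13}$$

**Step 6. Iteration.** In the first round, $V_0\ge\eta(F^*-R\gamma)$ by (15) below, so $P(c)-V_0\le\mathrm{poly}$. Since $V_0\le\mathcal V$ and $D\le P(c)-V$, inequality (13) gives
$$(1-\xi)(P(c)-V)\le P(c)-V_0+2\delta.$$
Thus $P(c)-V_0$ and $P(c)-V$ stay polynomial for $O(\log\Lambda)$ rounds. These bounds also control $\eta\sum_iw_i$ before indices are moved in (R1), so each round adds only poly indices to $H$.

Let $\widehat P\le P(c)$ be the best candidate value over all rounds. By (12) and (13), every round satisfies
$$\widehat P-V\le\big(1-\tfrac1{321}\big)(\widehat P-V_0)+\xi D+O(\delta).$$
If $\widehat P-V\le D/4$ in some round, we are done. Otherwise $D<4(\widehat P-V)$ in every round, and
$$\widehat P-V\le\big(1-\tfrac1{400}\big)(\widehat P-V_0)+O(\delta).$$
After $O(\log\Lambda)$ rounds, this gives $\widehat P-V=O(\delta)$.

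**Step 7. Cost.** Screening and each round, including the evaluation of its candidates, take $O(L)$ passes.

For the remaining computations, use the dual form
$$\psi_U(u)=\max_q\Big[\langle q,u\rangle-\tfrac1N\log\mathbb E_{\bar\pi}e^{N(\langle q,Y\rangle-U(Y))}\Big].$$
The expectation is a ratio of log-concave integrals over $K^N$. The function $\psi_U$ lies between $0$ and $O(\Lambda+\eta n)$ on $\Theta+\zeta\mathcal E/(2\sqrt d)$. Hence the maximizer $q=\nabla\psi_U(u)$ has size at most $n\cdot\mathrm{poly}$ in the coordinates of $\mathcal E$.

Fact 4(2–3) therefore evaluates $\psi_U$, $\phi$ and $\phi^*$ to accuracy $1/\mathrm{poly}$. It also produces the screening points, by first finding $\theta$ with $\Delta(c,\theta)$ small. Fact 4(2) solves (R2). In (R4), $\phi$ cancels inside the minimum, so Fact 4(1) and (3) evaluate $V$, and Fact 4(2) maximizes $V+\xi\sigma$.

These routines are nested to constant depth. Their dimensions and inverse accuracies are polynomial and independent of $p$. Ranges and radii enter only logarithmically. ∎

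### B.2 Proof of Theorem 2

Let $u^*$ minimize $F$ on $\Theta$. Convexity gives $F(u^*)\le F^*+\zeta\gamma=F^*+E/2$. Define
$$\mathcal L_t=A_t\big(F(x_t)-F(u^*)\big)+\Delta(u^*,\theta_t)+\frac d2\|u^*-z_t\|^2+\frac{A_t}{\eta_{t+1}}\Delta(x_t,\theta_t).$$
All four terms are nonnegative. Since $\eta_1=A_0$, (6) gives $\mathcal L_0\le4\Lambda$. We prove $\mathcal L_t\le5\Lambda$ by induction.

The bound on $\mathcal L_{t-1}$ gives $P(c)-\eta_tF^*\le\mathrm{poly}$. Also $\eta_t^2/\lambda=\eta_t^3/(dA_t)\le1/(2N)$. So Theorem 1 applies, and $g:=P(x_t)-V_t\le D/4+O(\delta)$.

Write $\tau=\tau_t$. Take (4) at $u^*$ and add $A_{t-1}/\eta_t=1/\tau-1$ times the identity
$$P(c)=V_t+D+\tfrac\lambda2\|c-v_t\|^2.$$
The function $\|u-y\|^2-\|u-v_t\|^2$ is affine in $u$. At $u=(1-\tau)c+\tau u^*$ it equals $\tau^2(\|u^*-z_{t-1}\|^2-\|u^*-z_t\|^2)$. We obtain
$$\mathcal L_{t-1}\ge\frac{V_t}\tau-A_tF(u^*)+\Delta(u^*,\theta_t)+\frac d2\|u^*-z_t\|^2+\Big(\frac1\tau-1\Big)D.$$

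Now $V_t\ge\eta_tF(x_t)-g$, and (4) at $x_t$ gives $\Delta(x_t,\theta_t)\le g$. Moreover, $A_t/\eta_{t+1}\le1/\tau$ and $\tau\le1/2$. Therefore
$$\mathcal L_t\le\mathcal L_{t-1}+\frac{2g}\tau-\frac D{2\tau}\le\mathcal L_{t-1}+O(\delta/\tau).$$

The sequence $A_t$ first doubles. After that, $A_t^{2/3}$ grows by $\Omega((d/N)^{1/3})$ per step. The number of steps is therefore
$$O\big(L+(N/d)^{1/3}(\Lambda/E)^{2/3}\big)=\widetilde O\big(1+(d/E^2)^{1/3}\big).$$
This number and every $1/\tau_t$ are at most poly, so a small $\delta=1/\mathrm{poly}$ completes the induction. At termination, $F(x_t)-F(u^*)\le5\Lambda/A_t\le E/2$.

Finally, choose $1/p$ to be the bound on the total number of small calls, which does not depend on $p$. Each costs at most $|S|+|H|\le2pn+\mathrm{poly}$ IFO calls. Together they cost $O(n)+\mathrm{poly}$. Adding the passes and the cost in Lemma 2 proves the bound. The failure probabilities sum to less than $0.1$. ∎

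## C Proofs for the Results in Section 3.2

We prove Theorem 3 by showing that one iteration of Algorithm 3 halves $\gamma$.

**Step 1. The path.** We have $-\nabla\phi(x_\beta)/\beta\in\partial F(x_\beta)$. Let $\beta'$ follow $\beta$, and put $h=\|x_{\beta'}-x_\beta\|_{x_\beta}$. Monotonicity of $\partial F$ and Fact 3 give
$$\frac{h^2}{1+h}\le\Big(\frac{\beta'}\beta-1\Big)\langle\nabla\phi(x_\beta),x_{\beta'}-x_\beta\rangle\le\frac h{100}.$$
Hence $h\le1/99$. Also,
$$0\le\beta(F(x_\beta)-F^*)\le\langle\nabla\phi(x_\beta),x^*-x_\beta\rangle\le d,\qquad\|x^*-x_\beta\|_{x_\beta}\le3d.\tag{14}$$

We maintain a $10^{-5}$-minimizer $c$ of $\beta F+\phi$. Initially, the mean of poly approximately uniform samples from $K$ suffices. Fact 3(2) gives $\|c-x_\beta\|_{x_\beta}\le0.005$.

By estimating $\Sigma_c$ from poly samples, we obtain an explicit ellipsoid $\mathcal D$ between the $\|\cdot\|_c$-balls about $c$ of radii $0.08$ and $0.09$. It contains the $\|\cdot\|_{x_\beta}$-ball of radius $0.05$ about $x_\beta$, and hence contains $x_{\beta'}$.

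**Step 2. The sparse model.** Screen at $c$. For $i\notin H^0$, let $\chi_i$ be independent Bernoulli variables with means $p_i=\min(1,w_i^0/\vartheta)$. Omitting indices with $p_i=0$, set
$$\widetilde F=\sum_i\ell_i^0+\sum_{i\in H^0}r_i^0+\sum_{i\notin H^0}\frac{\chi_i}{p_i}r_i^0.$$
On $\mathcal D_c$, each summand with $p_i<1$ lies in $[0,\vartheta]$, and their total variance is at most $\vartheta L\Lambda^2\Gamma$. By convexity, these summands and their means are $100\vartheta$-Lipschitz on $\mathcal D$ in the norm $\|\cdot\|_c$.

Take $\vartheta=\gamma/\mathrm{poly}$ small enough. Bernstein's inequality on a net of size $e^{O(\Lambda)}$ gives $|\widetilde F-F|\le10^{-7}\gamma/d$ throughout $\mathcal D$, with probability $1-e^{-\Omega(L)}$. With the same probability, the model retains only poly losses. A $10^{-6}$-minimizer of $\beta'\widetilde F+\phi$ on $\mathcal D$ then restores the invariant.

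**Step 3. The new anchor.** At $\beta=8d/\gamma$, build $\mathcal D$ and $\widetilde F$ once more. Compute $\tilde m$ within $0.1/\beta$ of $\min_{\mathcal D}\widetilde F$, and let
$$\mathcal C=\{u\in\mathcal D:\widetilde F(u)\le\tilde m+2d/\beta\}.$$
By (14), $\mathcal C$ contains $x_\beta$ and $x_\beta+(x^*-x_\beta)/(60d)$. Moreover, $F\le F^*+4d/\beta=F^*+\gamma/2$ on $\mathcal C$.

By convexity, $\mathcal C$ contains a copy of $\mathcal D$ scaled by $e^{-\mathrm{poly}}$, so Fact 4(1) rounds it with poly calls. The resulting ellipsoid satisfies $x^*\in b'+(2d^2+240d^3)\mathcal E'$. Thus $(b',\mathcal E')$ is an anchor at level $\gamma/2$.

**Step 4. Cost.** There are $O(L)$ iterations, each with $O(\sqrt dL)$ screenings. The local norm changes by a constant factor per step. In the coordinates of $\mathcal E$, all relevant gradients of $\phi$ therefore have size $e^{\mathrm{poly}}$. Fact 4 performs the remaining work with poly small calls, independently of $p$. Choose $p$ as in Appendix B.2 and take a union bound. ∎

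## D Proofs for the Results in Section 4

### D.1 Proof of Theorem 4

Notation in this proof is local. Let $\delta^2=C_2\log(2nd)/d$ for a large constant $C_2$. Take integers $M\ge1$ and $k\ge2$ with $32\delta^2Mk^2\le1$. We show that $nk/600$ queries are needed to reach $F-F^*<\frac16\sqrt{M/k}$, even if the output may have norm up to 2.

**Step 1. The instance.** Choose a uniformly random orthonormal family $(v_{m,l})_{m\le M,\,l\le k}$. Put $a=(Mk)^{-1/2}$ and $x_{m,l}=\langle x,v_{m,l}\rangle$. For a subset $J$ of the family, let
$$K_J=a^{-1}\operatorname{conv}\big(\delta\mathbb B\cup\{\pm v:v\in J\}\big).$$
Write $K_{\rm all}$ when $J$ is the whole family. Chain $m$ consists of the $k$ *links*
$$x_{m,1}\ge a,\qquad x_{m,l-1}-x_{m,l}\le2\delta^2/a\quad(2\le l\le k).$$

Form $M$ disjoint groups of $n'=\lfloor n/M\rfloor\ge2k$ indices. Assign the links of chain $m$ to distinct random *owners* in group $m$. Let $K_i$ be $K_{\rm all}$ intersected with the link owned by $i$, if there is one. Set $f_i=\operatorname{dist}(\cdot,K_i)$. The oracle may return the projection onto $K_i$, which determines the value, a subgradient and all proximal points.

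The unit vector $a\sum_{m,l}v_{m,l}$ lies in every $K_i$, so $F^*=0$. If $x_{m,k}\le2\delta$, the violations of chain $m$ sum to at least
$$a-2\delta-2k\delta^2/a\ge a/2.$$
Each loss is at least its link's violation divided by $\sqrt2$. If this happens for half the chains, then $F(x)\ge\frac16\sqrt{M/k}$.

**Step 2. Hiding.** Let $\Pi$ project onto $\operatorname{span}(J)^\perp$. Call $x$ *blind* for $J$ if $|\langle x,v\rangle|\le\delta\|\Pi x\|$ for every $v\notin J$ in the family.

Let $x$ be blind, and let $q$ be its projection onto $K_J$. By rotational symmetry, $\Pi q$ is a multiple of $\Pi x$. For $v\notin J$,
$$|\langle x-q,v/a\rangle|\le(\delta/a)\|x-q\|\le\langle x-q,q\rangle.$$
The second inequality holds because $(\delta/a)\mathbb B\subseteq K_J$. Thus $q$ is also the projection onto $K_{\rm all}$. Moreover, $|\langle q,v\rangle|\le\delta\|\Pi q\|\le\delta^2/a$. So $q$ satisfies every link whose two vectors lie outside $J$.

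Now consider a link whose vectors lie in $J$, with normal $w$. Some point of $K_J$ satisfies it strictly. By Lagrange duality, the projection of $x$ onto $K_J$ intersected with the link is the projection of $x-sw$ onto $K_J$, for a multiplier $s\ge0$ satisfying complementary slackness. The point $x-sw$ is also blind. Hence the same point and multiplier solve the projection problem with $K_{\rm all}$ in place of $K_J$.

**Step 3. An idealized oracle.** Maintain a set $J$ consisting of an initial segment of each chain, starting from $J=\emptyset$. On a query $(i,x)$, if $i$ owns the first unrevealed link $(m,l)$ of its chain, add $v_{m,l}$ to $J$ and reveal it. Then return the projection onto $K_J$, intersected with the link of $i$ if that link has been revealed.

In this game, conditional on the history, the unrevealed vectors are uniform in a subspace of dimension at least $d/2$. Each violates blindness at a given query with probability at most $2e^{-\delta^2d/4}$. So with probability at least $0.99$, all of the at most $nk$ queries and the output are blind for the updated $J$. By Step 2, the real and idealized runs then coincide.

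**Step 4. Counting queries.** When a link becomes the first unrevealed one, its owner is uniform among at least $n'/2$ indices. Call the link *quick* if it is revealed within the next $n'/100$ queries to its group. This has probability at most $1/50$. By Markov's inequality, with probability at least $0.84$ there are fewer than $Mk/8$ quick links.

Completing half the chains then takes more than
$$\tfrac38Mk\cdot n'/100\ge nk/600$$
queries. With fewer queries, a blind output of norm at most 2 has $x_{m,k}\le2\delta$ for at least half the chains. Step 1 proves the claim.

**Step 5. Parameters.** For a small constant $c'>0$, take
$$k=\Big\lfloor c'\min\big\{\sqrt{\bar d},\ (\bar d/E^2)^{1/3}\big\}\Big\rfloor,\qquad M=\lceil37E^2k\rceil.$$
If $k\ge2$, the constraint on $M$ and $k$ holds and $\frac16\sqrt{M/k}>E$. This gives the theorem.

If $k<2$, the asserted bound is $O(n\wedge\epsilon^{-2})$. It follows from the classical instance $f_i(x)=\pm x_1$ with biased random signs (Woodworth and Srebro, 2016, Section 5.1). ∎

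### D.2 Proof of Corollary 2

**(a)** The gap at the origin is at most $1/(2\mu)$. A point with gap $h\le1/(2\mu)$ is within $\sqrt{2h/\mu}$ of the minimizer. On that ball, the regularized components are 4-Lipschitz. Halving the gap is therefore an instance of (1) with accuracy $\Omega(\sqrt{\mu h})$. Apply Theorems 2 and 3 repeatedly, boosting each stage by repetition and evaluation. SGD gives the bound $\widetilde O(1/(\mu\epsilon))$.

For the lower bound, rescale so that $\mu=\epsilon$, and use the instance above for accuracy $2\epsilon$. The regularized minimum is at most $\epsilon/2$. Any $\epsilon$-minimizer therefore has norm below 2 and $F/n<2\epsilon$. When $k<2$, use the biased-sign instance again.

**(b)** Katyusha gives $\widetilde O(n+\sqrt{n\kappa})$. For the other upper bound, let $g=\nabla F(0)/n$. The minimizer has norm at most $\kappa\|g\|$, and the initial gap is at least $\|g\|^2/4$. On that ball, the components
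$$f_i+\langle g-\nabla f_i(0),\cdot\rangle+\tfrac\mu2\|\cdot\|^2$$
are $3\kappa\|g\|$-Lipschitz and average to the objective. Apply Theorem 3 with accuracy $\epsilon/(12\kappa^2)$.

For the lower bound, take $M=1$, $f_i=\frac12\operatorname{dist}^2(\cdot,K_i)$, and the largest admissible $k$ with $32nk^2\le\kappa$. The initial gap is at most 1, so a successful output has objective value at most $3\mu/2$ and norm below 2. An unfinished chain gives $F/n\ge1/(16nk^2)\ge2\mu$ by Cauchy–Schwarz. Hence $\Omega(nk)$ queries are needed.

If no $k\ge2$ is admissible, hide one component $\pm x_1$ among zero functions. This gives $\Omega(n)$. ∎

## E Proofs of Auxiliary Lemmas

For $h\in\mathcal E$, we have $\sum_i\langle\nabla\ell_i^0,h\rangle\le F(b+h)-F(b)\le\gamma$. Writing $r^0=\sum_ir_i^0$, it follows that
$$\sum_i\ell_i^0\ge F^*-R\gamma\ \text{ on }X,\qquad r^0(x^*)\le R\gamma,\qquad r^0\le2\gamma\ \text{ on }b+\mathcal E.\tag{15}$$

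### E.1 Proof of Lemma 1

**(a)** Apply Markov's inequality and (15) at $x^*$ and at the $2d$ endpoints of the axes of $b+\mathcal E$. All of these points lie in $K$ with probability at least $1-\Lambda^{-2}$. The convex hull of the endpoints contains $b+\mathcal E/\sqrt d$. Chernoff's inequality bounds $|S|$.

Take a net of $\mathbb B$ with mesh $p\Gamma/(2n)$ and size at most $e^\Lambda$. If the last assertion fails at some $u\in K$, then a net point $u'$ satisfies
$$\sum_i\min(r_i^0(u'),p\Gamma)\ge(\Lambda^2-1)\Gamma,\qquad\sum_{i\in S}\min(r_i^0(u'),p\Gamma)\le2p\Gamma.$$
In units of $p\Gamma$, the second sum consists of independent $[0,1]$ variables and has mean at least $\Lambda^2-1$. The event therefore has probability $e^{-\Omega(\Lambda^2)}$ at each net point. A union bound finishes the proof.

**(b)** Part (a) gives $\sum_i\min(w_i^0,p\Gamma)\le L\Lambda^2\Gamma$, which yields both size bounds.

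Let $u_i$ maximize $r_i^0$ on $\mathcal D_c$. By convexity, $r_i^0\ge r_i^0(u_i)$ on a halfspace through $u_i$. By Fact 1, each screening point lies in that halfspace with probability at least $1/e-0.1-0.01>1/4$. The total failure probability is at most $n(3/4)^L$. ∎

### E.2 Proof of Lemma 2

Start from $(0,\mathbb B)$. At level $\gamma$, sample each index with probability $p'=C_3\Lambda R/\gamma$, for a large constant $C_3$. Let $\widetilde F$ be $\sum_i\ell_i^0$ plus $1/p'$ times the sum of the sampled residuals.

Since $0\le r_i^0\le4$, Bernstein's inequality on a net of mesh $p'/n$ gives, throughout $X$,
$$|\widetilde F-F|\le\frac{r^0}{100R}+O\Big(\frac{\Lambda R}{p'}\Big)\le\frac{F-F^*}{100}+\frac\gamma{50}.$$
The last inequality uses (15).

Compute $\tilde m$ within $\gamma/100$ of $\min_X\widetilde F$. The set $\{u\in X:\widetilde F(u)\le\tilde m+\gamma/10\}$ contains $x^*$ and a copy of $X$ scaled by $e^{-\mathrm{poly}}$. On this set, $F\le F^*+\gamma/2$. Rounding it gives an anchor at level $\gamma/2$.

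This takes one pass and poly evaluations of $\widetilde F$, each costing $O(p'n+L)$. The total is $O(n)+\mathrm{poly}$ as long as $\gamma$ exceeds a suitable fixed power of $\Lambda$. That level is reached after $O(L)$ halvings. An anchor remains valid if its level is increased. ∎

### E.3 Proof of Lemma 3

By data processing, it suffices to consider the $k$-dimensional marginal densities $f$ and $f'$. Fact 2 gives $\sup f'/\sup f\le(C'/\sqrt s)^k$ for an absolute constant $C'$.

Integrating $f((y+y_0)/2)\ge\sqrt{f(y)f(y_0)}$ over $y$ shows that $\int\sqrt f\le2^k/\sqrt{\sup f}$. Hence
$$\int\sqrt{ff'}\le2^k(C'/\sqrt s)^{k/2}.$$
By Jensen's inequality, both divergences are at least $-2\log\int\sqrt{ff'}$. Take $C_1=16C'^2$. ∎

### E.4 Proof of Lemma 4

Assume $u=0$. If $s_1\le eC_1s_0$, take $\nu=\nu_0$. Otherwise, for $B\succeq0$, define
$$W(B)=\min_{\mathbb E_\nu Y=0}\Big[\mathrm{KL}(\nu\|\nu_0)+\tfrac12\mathbb E_\nu Y^\top BY\Big].$$
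The minimizer is $\nu_B\propto e^{\langle q,y\rangle-y^\top By/2}\nu_0$, with $q$ chosen to make the mean zero. It is log-concave. The function $W$ is smooth and concave, with gradient $\frac12\mathrm{Cov}\,\nu_B$.

For $s>0$, let
$$J(s)=\max_{B\succeq0}\big[W(B)-\tfrac s2\operatorname{tr}B\big].$$
Testing $W$ on the uniform law on a small ball shows that the bracket tends to $-\infty$ as $B$ grows. So a maximizer $B_s$ exists. Its optimality conditions say that $\nu_s:=\nu_{B_s}$ has covariance at most $sI$, with equality on the range of $B_s$. In particular, $J(s)=\mathrm{KL}(\nu_s\|\nu_0)$. Also, $J$ is convex, $J(s_1)=0$, and $J'(s)=-\frac12\operatorname{tr}B_s$ almost everywhere.

Let $B_s$ have rank $\rho$. Along an eigenvector with eigenvalue $\beta>0$, the marginal of $\nu_s$ is $\beta$-strongly log-concave, so its variance is at most $1/\beta$. That variance equals $s$. Hence $\operatorname{tr}B_s\le\rho/s$.

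The range of $B_s$ contains a subspace of dimension at least $\rho-k$ on which $\nu_0$ has variance at most $s_0$. Put $t=\log(s/(C_1s_0))$. For $t>0$, Lemma 3 gives $J\ge(\rho-k)t/2$. Therefore
$$-\frac{dJ}{dt}\le\frac\rho2\le\frac k2+\frac Jt,\qquad\text{that is,}\qquad\frac d{dt}(tJ)\ge-\frac{kt}2.$$
Integrate from $t=1$ to $t=\log(s_1/(C_1s_0))$, where $J=0$. This gives $J(eC_1s_0)\le\frac k4\log^2s_1$, and $\nu=\nu_{eC_1s_0}$ has the required properties. ∎
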